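\documentclass[11pt,a4paper]{amsart}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newcommand{\Ex}{\mathop{\mathbb{E}}\nolimits}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Talagrand's isoperimetric inequality for strongly log-concave distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
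  We prove Talagrand's isoperimetric inequality, for the outer boundary of sets of measure at most $1/2$,
  under every homogeneous strongly log-concave distribution.
  The constant is $1/4$, whatever the rank, the ground set and the weights.
  For the same distributions, the Poincar\'e and (standard) log-Sobolev inequalities of the bases-exchange walk
  imply their $L^1$ versions, with the square roots of the $L^2$ constants up to an absolute factor.
\end{abstract}

\maketitle

\section{Introduction}

Let $\pi$ be a distribution over the $r$-element subsets of a finite set $E$, and let
\begin{align*}
  g_\pi(\mathbf{z})=\sum_{S}\pi(S)\prod_{u\in S}z_u .
\end{align*}
We say that $\pi$ is $r$-homogeneous and \emph{strongly log-concave} if $g_\pi$ and all of its non-zero partial derivatives, of every order, are log-concave on the positive orthant.
The support $\cB$ of $\pi$ is then the set of bases of a matroid,
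and the uniform distribution over the bases of any matroid is an example \citep{ALOV19,BH20}.

The bases-exchange walk $P$ deletes a uniformly random element of the current basis,
and completes what is left to a basis chosen with probability proportional to $\pi$.
Its spectral gap is at least $1/r$ \citep{ALOV19}.
\citet{CGM21} proved the same bound for its modified log-Sobolev constant, and deduced Gaussian concentration for Lipschitz functions.
In these respects $\pi$ behaves at least as well as the $r$-dimensional hypercube, up to constant factors.

The hypercube has a finer property, which concerns the shape of the boundary of a set.
For $A\subseteq\cB$ and $S\in\cB\setminus A$, let
\begin{align*}
  s_A(S):=\abs{\{u\in S : S-u+w\in A\text{ for some }w\}},
\end{align*}
and let $s_A(S):=0$ for $S\in A$.
\citet{Tal93} found that on the hypercube $\Ex\sqrt{s_A}$ behaves like Gaussian surface area: it has a lower bound that does not depend on the dimension.
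We ask whether this is true for every matroid.
The entropy bound of \citet{CGM21} gives $\Ex_\pi s_A\ge\pi(A)\log(1/\pi(A))$,
but passing from $s_A$ to $\sqrt{s_A}$ costs a factor $\sqrt r$.
Our main theorem removes the dependence on $r$.

\begin{theorem}\label{thm:main}
  Let $\pi$ be a homogeneous strongly log-concave distribution with support $\cB$, and let $A\subseteq\cB$. Then
  \begin{align}\label{eqn:variance-form}
    \Ex_\pi\sqrt{s_A}\ge\pi(A)(1-\pi(A)).
  \end{align}
  If $0<\pi(A)\le1/2$, then also
  \begin{align}\label{eqn:gaussian-form}
    \Ex_\pi\sqrt{s_A}\ge\frac14\,\pi(A)\sqrt{\log\frac{e}{\pi(A)}}.
  \end{align}
\end{theorem}

The constant $1$ in \eqref{eqn:variance-form} is optimal, and \eqref{eqn:gaussian-form} is optimal up to an absolute factor.
As on the hypercube, \eqref{eqn:gaussian-form} contains inequalities of the types due to \citet{Har66} and \citet{Mar74}.
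Indeed, let $\partial A=\{s_A>0\}$ be the outer vertex boundary.
For $0<\pi(A)\le 1/2$, the bound $s_A\le r$ and the Cauchy--Schwarz inequality give
\begin{align*}
  \pi(\partial A)\ge\frac{\pi(A)}{4\sqrt r}\sqrt{\log\frac{e}{\pi(A)}}
  \qquad\text{and}\qquad
  \pi(\partial A)\cdot\Ex_\pi s_A\ge\frac{\pi(A)^2}{16}\log\frac{e}{\pi(A)}.
\end{align*}

The method also applies to real-valued functions.
Let $v_f(S):=\sum_{T}P(S,T)(f(S)-f(T))^2$ be the one-step variance of $f$ at $S$.
The concentration bound of \citet{CGM21} is in terms of $\max v_f$, and the Poincar\'e inequality is in terms of $\Ex_\pi v_f$.
For the first moment, $\Ex_\pi\sqrt{v_f}$ is enough.

\begin{corollary}\label{cor:L1}
  There is an absolute constant $C$ such that the following holds.
  Let $\pi$ be an $r$-homogeneous strongly log-concave distribution with $\abs{\cB}\ge2$, and let $\lambda(P)$ be the spectral gap of $P$.
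  For any $f:\cB\to\R$ with median $m$,
  \begin{align*}
    \Ex_\pi\abs{f-m}\le\frac{C}{\sqrt{\lambda(P)}}\Ex_\pi\sqrt{v_f}\le C\sqrt r\,\Ex_\pi\sqrt{v_f}.
  \end{align*}
\end{corollary}

The first inequality is an analogue of the theorem of \citet{Bus82} for manifolds of non-negative Ricci curvature.
Section~\ref{sec:main} has the full statements, which include an $L^1$ log-Sobolev inequality and a bound on spectral tails.

The proof has three steps.
First, strong log-concavity bounds all second differences of a function, in $L^2$, by its Laplacian (Lemma~\ref{lem:hessian}).
Second, this bound lets us cut off a gradient wherever it is long, while changing its divergence only a little in $L^1$.
This gives \eqref{eqn:variance-form} and the functional inequalities.
Third, to gain the logarithm in \eqref{eqn:gaussian-form}, we fix $A$ and choose the worst strongly log-concave distribution for it.
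The first-order optimality conditions, together with the entropy contraction of \citet{CGM21}, force $A$ to have measure bounded away from $0$ under that distribution.

Inequalities of this kind are well understood for product measures \citep{Tal93,Bob97,BG99}.
On the hypercube, our spectral tail bound for Boolean functions is due, up to the constant, to \citet{EKLM22}.
Beyond product measures, the usual route is the semigroup argument of \citet{Led94}, which needs a pointwise gradient estimate.
\citet{KKRT16} used it to prove a Buser inequality for graphs under a curvature condition,
and \citet{CCZ26} recently derived Bobkov- and Talagrand-type inequalities for dependent measures from such estimates.
We use no pointwise estimate.
For the uniform distribution over all $r$-subsets, an approximate vertex-isoperimetric inequality was proved by \citet{CEK13}.
For general matroids, the strongest earlier isoperimetric result that we know of is the sharp edge-isoperimetric inequality of \citet{Erc26}.
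It counts all boundary edges, and so it does not control how they are spread over the bases.

Several ingredients have earlier sources.
Expanding the square of a generator over pairs of coordinates is the Bochner method of \citet{BCDP06}, and is close to the local-to-global method of \citet{KO20}.
Those works use it to bound spectral gaps, whereas we need the second-difference term that is normally discarded.
The dyadic slicing in Section~\ref{sec:L1} is a standard device \citep{BCLS95}.
The extremal argument in Section~\ref{sec:small} can be seen as a static form of the negative-fields localisation of \citet{CE22}.

One question is left open.
Our $L^1$ log-Sobolev inequality for real-valued functions depends on the standard log-Sobolev constant, which can be arbitrarily small for fixed $r$.
This is unavoidable for the general gradients that we allow.
We do not know whether an absolute constant is possible for the upward gradient, which is the one behind $s_A$.

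Section~\ref{sec:prelim} collects background, and Section~\ref{sec:main} states the functional inequalities.
Section~\ref{sec:regularity} proves the bound on second differences and \eqref{eqn:variance-form}.
Section~\ref{sec:L1} proves the $L^1$ inequalities, and Section~\ref{sec:small} proves \eqref{eqn:gaussian-form}.
Appendix~\ref{sec:examples} contains examples.

\section{Preliminaries}\label{sec:prelim}

Logarithms are natural, and $C$ denotes an absolute constant.
We write $\norm{\cdot}$ and $\inner{\cdot,\cdot}$ for the $L^2$ norm and inner product,
and $\Ent f:=\Ex(f\log f)-\Ex f\log\Ex f$.

\subsection{Strongly log-concave distributions}

Homogeneous strongly log-concave polynomials are the same as Lorentzian polynomials.
We use the following facts about them \citep[Section 2]{BH20}.

\begin{proposition}\label{prop:SLC}
  Fix $E$ and $r$.
  \begin{enumerate}
    \item If $\pi$ is strongly log-concave and $\abs{I}=r-2$,
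      then the matrix $W_I$ with entries $\pi(I\cup\{u,w\})$, for $u,w\notin I$, has at most one positive eigenvalue.
    \item The $r$-homogeneous strongly log-concave distributions form a compact set.
      This set is preserved when we multiply the weights of all sets containing a given element by a positive constant and renormalise.
  \end{enumerate}
\end{proposition}

Let $\pi_k$ be the law of a uniformly random $k$-subset of $S\sim\pi$.
For $f:\cB\to\R$, let $f^{(k)}(I):=\Ex_\pi[f(S)\mid I\subseteq S]$.
Iterating \citet[Lemma 11]{CGM21} gives the next statement.

\begin{proposition}\label{prop:entropy}
  If $\pi$ is $r$-homogeneous and strongly log-concave, $f\ge0$ and $0\le k\le r$, then
  $\Ent_{\pi_k}f^{(k)}\le\frac kr\Ent_\pi f$.
\end{proposition}

\subsection{Ordered bases}

Draw $S\sim\pi$ and list its elements in a uniformly random order as $X=(X_1,\dots,X_r)$.
Functions on $\cB$ are then the symmetric functions of $X$.
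For any function of $X$, symmetric or not, let $\Ex_i$ be the conditional expectation given all coordinates except $X_i$, and let $D_i:=\mathrm{Id}-\Ex_i$.
Both operators are orthogonal projections.
If $X'$ is obtained from $X$ by resampling the $i$th coordinate from its conditional law, then
\begin{align}\label{eqn:resample}
  \norm{D_ig}^2=\tfrac12\Ex(g(X)-g(X'))^2 .
\end{align}
We write $\abs{Dg}^2:=\sum_i(D_ig)^2$, which is a function of $X$, and $\norm{Dg}^2:=\Ex\abs{Dg}^2$.

\subsection{Markov chains}

For $g:\cB\to\R$ we have $Pg=\frac1r\sum_i\Ex_ig$. We use the rescaled Laplacian
\begin{align*}
  \cL g:=r(g-Pg)=\sum_{i=1}^rD_ig,\qquad\text{for which}\qquad\inner{g,\cL g}=\norm{Dg}^2 .
\end{align*}
It is self-adjoint on $L^2(\pi)$, and its spectrum lies in $[0,r]$.
For $d>0$, let $\Pi_d$ be the orthogonal projection onto the span of its eigenfunctions with eigenvalue at least $d$.

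When $\abs{\cB}\ge2$, the spectral gap $\lambda(P)$ and the standard log-Sobolev constant $\alpha(P)$ are the largest numbers such that, for all $g:\cB\to\R$,
\begin{align*}
  \inner{g,\cL g}\ge r\lambda(P)\Var_\pi g
  \qquad\text{and}\qquad
  \inner{g,\cL g}\ge r\alpha(P)\Ent_\pi(g^2).
\end{align*}
We have $r\lambda(P)\ge1$ \citep{ALOV19}.
We will also use hypercontractivity \citep[Theorem 3.5]{DS96}, in its dual form: for $t\ge 0$,
\begin{align}\label{eqn:hyper}
  \norm{e^{-t\cL}g}\le(\Ex_\pi\abs{g}^p)^{1/p},\qquad p=1+e^{-4r\alpha(P)t}.
\end{align}

\section{Main results}\label{sec:main}

In this section and the next two, $\pi$ is an $r$-homogeneous strongly log-concave distribution with $\abs{\cB}\ge2$.

Several notions of gradient can be treated together.
Let $f:\cB\to\R$, and let $h$ be any real function on the $(r-1)$-subsets of $E$. Define
\begin{align*}
  \abs{\nabla_hf}(S):=\Big(\sum_{u\in S}(f(S)-h(S-u))^2\Big)^{1/2}.
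\end{align*}
If $h(R)$ is the maximum of $f$ over the bases containing $R$, we call this the \emph{upward gradient}.
For $f=\one_A$ it equals $\sqrt{s_A}$.
If instead $h=f^{(r-1)}$, then Jensen's inequality gives $\abs{\nabla_hf}^2\le rv_f$.

\begin{theorem}\label{thm:tail}
  For any $f:\cB\to[0,1]$, any $h$, and any $d>0$,
  \begin{align*}
    \sqrt d\,\norm{\Pi_df}^2\le\Ex_\pi\abs{\nabla_hf}.
  \end{align*}
  In particular, $\Ex_\pi\abs{\nabla_hf}\ge\sqrt{r\lambda(P)}\Var_\pi f\ge\Var_\pi f$.
\end{theorem}

Taking the upward gradient of $\one_A$ gives \eqref{eqn:variance-form}.
Theorem~\ref{thm:tail} also bounds the rate at which the walk leaves a set.

\begin{corollary}\label{cor:escape}
  Let $(S_t)_{t\ge0}$ be the bases-exchange walk started from $S_0\sim\pi$. For any $A\subseteq\cB$ and any integer $t\ge1$,
  \begin{align*}
    \Pr(S_0\in A,\ S_t\notin A)\le2\sqrt{t/r}\;\Ex_\pi\sqrt{s_A}.
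  \end{align*}
\end{corollary}

The next theorem needs no bound on the range of $f$.

\begin{theorem}\label{thm:L1}
  Let $f:\cB\to\R$, and let $y_t:=\min\{\pi(f>t),\pi(f\le t)\}$. For any $h$,
  \begin{align*}
    \int_\R y_t\,dt\le\frac{C}{\sqrt{r\lambda(P)}}\Ex_\pi\abs{\nabla_hf}
    \qquad\text{and}\qquad
    \int_\R y_t\sqrt{\log\frac1{y_t}}\,dt\le\frac{C}{\sqrt{r\alpha(P)}}\Ex_\pi\abs{\nabla_hf},
  \end{align*}
  where the second integrand is $0$ when $y_t=0$.
\end{theorem}

The first integral equals $\Ex_\pi\abs{f-m}$ for any median $m$.
Hence Corollary~\ref{cor:L1} follows by taking $h=f^{(r-1)}$.

\section{Regularity of the gradient}\label{sec:regularity}

The following lemma is where strong log-concavity enters.

\begin{lemma}\label{lem:hessian}
  For any $g:\cB\to\R$,
  \begin{align*}
    \sum_{i,j=1}^r\norm{D_jD_ig}^2\le\norm{\cL g}^2 .
  \end{align*}
\end{lemma}
\begin{proof}
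  As $\norm{\cL g}^2=\sum_{i,j}\inner{D_ig,D_jg}$, it suffices to show that $\norm{D_jD_ig}^2\le\inner{D_ig,D_jg}$ for all $i,j$.
  This is an equality when $i=j$.

  Let $i\ne j$. We prove the inequality conditionally on the other $r-2$ coordinates, which form a set $I$.
  For the rest of the proof, all expectations are conditional on them.
  The pair $(U,V):=(X_i,X_j)$ has law proportional to $W_I$.
  Subtracting a constant, we may assume that $\Ex g=0$.
  Since $g$ and $W_I$ are symmetric, there is a single function $m$ such that
  \begin{align*}
    \Ex[g\mid U]=m(U),\qquad\Ex[g\mid V]=m(V),\qquad\Ex m(U)=0.
  \end{align*}
  We have $\one^{\mathsf T}W_I\one>0$ and $m^{\mathsf T}W_I\one=0$.
  If $m^{\mathsf T}W_Im$ were positive, then $W_I$ would be positive definite on a plane, contrary to Proposition~\ref{prop:SLC}.
  Hence $\Ex[m(U)m(V)]\le0$.

  Let $q(U):=\Ex[m(V)\mid U]$. Then $D_ig=g-m(V)$ and $D_jg-D_jD_ig=m(V)-q(U)$.
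  As $D_j$ is a projection, and $g-m(V)$ is orthogonal to $m(V)$,
  \begin{align*}
    \inner{D_ig,D_jg}-\norm{D_jD_ig}^2
    &=\inner{g-m(V),\,m(V)-q(U)}\\
    &=-\inner{m(U)-q(U),\,q(U)}\\
    &=\Ex q(U)^2-\Ex[m(U)m(V)]\ge0.\qedhere
  \end{align*}
\end{proof}

Lemma~\ref{lem:hessian} says that gradients vary slowly on average.
So there is a cheap cutoff function that vanishes wherever the gradient is long.

\begin{lemma}\label{lem:cutoff}
  Let $(g_k)$ be a finite family of functions on $\cB$, and let $K>0$.
  Let $G:=(\sum_k\abs{Dg_k}^2)^{1/2}$ and $\eta:=\max\{1-G/K,0\}$. Then
  \begin{align*}
    \norm{1-\eta}^2\le\frac1{K^2}\sum_k\norm{Dg_k}^2
    \qquad\text{and}\qquad
    \norm{D\eta}^2\le\frac1{K^2}\sum_k\norm{\cL g_k}^2 .
  \end{align*}
\end{lemma}
\begin{proof}
  The first bound holds because $0\le1-\eta\le G/K$.
  For the second, $\eta$ is a $\frac1K$-Lipschitz function of the Euclidean vector $(D_ig_k)_{i,k}$.
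  By \eqref{eqn:resample}, $\norm{D_j\eta}^2\le K^{-2}\sum_{i,k}\norm{D_jD_ig_k}^2$.
  Sum over $j$ and apply Lemma~\ref{lem:hessian}.
\end{proof}

Next we sum by parts against a cutoff.
For a function $h$ on $(r-1)$-sets, let $h_i(X):=h(\{X_k:k\ne i\})$,
so that $\abs{\nabla_hf}^2=\sum_i(f-h_i)^2$.

\begin{lemma}\label{lem:parts}
  Suppose that $f:\cB\to\R$ and $h$ take values in a common interval of length $\ell$.
  For any $g:\cB\to\R$ and any function $\eta\ge0$ of $X$,
  \begin{align*}
    \inner{f,\cL g}\le\Ex\big[\eta\,\abs{Dg}\,\abs{\nabla_hf}\big]
    +\frac\ell2\Big(\norm{1-\eta}\,\norm{\cL g}+\norm{D\eta}\,\norm{Dg}\Big).
  \end{align*}
\end{lemma}
\begin{proof}
  Adding the same constant to $f$ and $h$ changes neither side, so assume that $\abs f,\abs h\le\ell/2$.
  Since $\cL g=\sum_iD_ig$,
  \begin{align*}
    \inner{f,\cL g}=\sum_i\Ex[\eta(f-h_i)D_ig]+\Ex[(1-\eta)f\,\cL g]+\sum_i\Ex[h_i\,\eta\,D_ig].
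  \end{align*}
  The function $h_i\Ex_i\eta$ does not depend on $X_i$, so it is orthogonal to $D_ig$.
  Thus the last sum equals $\sum_i\Ex[h_i\,(D_i\eta)(D_ig)]$.
  Now apply the Cauchy--Schwarz inequality to each of the three terms.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
  Clipping $h$ to $[0,1]$ does not increase $\abs{\nabla_hf}$, so assume that $0\le h\le1$.
  Let $w:=\norm{\Pi_df}^2$ and $g:=\cL^{-1}\Pi_df$, the inverse being taken on the range of $\Pi_d$. Then
  \begin{align*}
    \inner{f,\cL g}=\norm{\cL g}^2=w\qquad\text{and}\qquad\norm{Dg}^2\le w/d .
  \end{align*}
  Let $\eta$ be the cutoff of Lemma~\ref{lem:cutoff} for the single function $g$.
  It satisfies $\eta\abs{Dg}\le K/4$ everywhere.
  Lemmas~\ref{lem:cutoff} and~\ref{lem:parts} give
  \begin{align*}
    w\le\frac K4\Ex_\pi\abs{\nabla_hf}+\frac{w}{K\sqrt d}.
  \end{align*}
  The choice $K=2/\sqrt d$ proves the first claim.
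  For the second, take $d=r\lambda(P)$, for which $\Pi_df=f-\Ex_\pi f$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:escape}]
  Let $f=\one_A$. The probability in question is $\inner{f,f-P^tf}$.
  For $\theta\in[0,r]$,
  \begin{align*}
    1-(1-\theta/r)^t\le\min\{1,t\theta/r\}=\frac tr\int_0^{r/t}\one_{\{\theta\ge\xi\}}\,d\xi .
  \end{align*}
  Hence $\inner{f,f-P^tf}\le\frac tr\int_0^{r/t}\norm{\Pi_\xi f}^2\,d\xi$.
  By Theorem~\ref{thm:tail}, the integrand is at most $\xi^{-1/2}\Ex_\pi\sqrt{s_A}$.
\end{proof}

\section{\texorpdfstring{$L^1$}{L1} inequalities}\label{sec:L1}

We cannot simply apply Theorem~\ref{thm:tail} to the slices of $f$ and add the results,
because the lengths of their gradients can add up to much more than $\abs{\nabla_hf}$.
Instead, the cutoff for each slice will take all higher slices into account.
The following lemma covers both parts of Theorem~\ref{thm:L1}.

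\begin{lemma}\label{lem:profile}
  Let $d:(0,1/2]\to(0,\infty)$ be non-increasing, and suppose that
  \begin{enumerate}
    \item[(a)] $v\,d(v)^{3/2}\le2w\,d(w)^{3/2}$ whenever $v\le w$;
    \item[(b)] $\norm{\Pi_{d(v)}\phi}^2\ge\frac14\norm{\phi}^2$ whenever $\pi(\phi\ne0)\le v$.
  \end{enumerate}
  Let $\omega(v):=v\sqrt{d(v)}$ and $\omega(0):=0$.
  If $\pi(f>0)\le1/2$, then for any $h$,
  \begin{align*}
    \int_0^\infty\omega(\pi(f>t))\,dt\le C\Ex_\pi\abs{\nabla_hf}.
  \end{align*}
\end{lemma}
\begin{proof}
  For $j\in\mathbb Z$, let $x_j:=\pi(f>2^j)$ and $a_j:=2^j\omega(x_j)$, and let $M:=\sum_ja_j$.
  The sequence $x_j$ vanishes for large $j$ and is constant for very negative $j$, so all sums below converge.
  By (a),
  \begin{align}\label{eqn:omega}
    \omega(v)\le2\,\frac{d(w)}{d(v)}\,\omega(w)\le2\omega(w)\qquad\text{for }0<v\le w .
  \end{align}
  Thus the integral is at most $2M$, and it remains to bound $M$.

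  From now on, $j$ and $k$ range over the indices with $x_j,x_k>0$.
  Let $d_j:=d(x_j)$ and $\chi_j(t):=\min\{\max\{t-2^j,0\},2^j\}$. Define
  \begin{align*}
    f_j:=\chi_j\circ f,\qquad
    N_j:=\abs{\nabla_{\chi_j\circ h}f_j},\qquad
    g_j:=2^{-j}\sqrt{d_j}\;\cL^{-1}\Pi_{d_j}f_j .
  \end{align*}
  The support of $f_j$ has measure $x_j$, and $4^jx_{j+1}\le\norm{f_j}^2\le4^jx_j$. Together with (b), this gives
  \begin{align}\label{eqn:g-j}
    \norm{Dg_j}^2\le x_j,\qquad\norm{\cL g_j}^2\le d_jx_j,\qquad
    \inner{f_j,\cL g_j}\ge\tfrac14\,2^jx_{j+1}\sqrt{d_j}.
  \end{align}
  Suppose that $x_{j+1}>0$.
  If $d_{j+1}\le8d_j$, then \eqref{eqn:g-j} gives $a_{j+1}\le8\sqrt8\,\inner{f_j,\cL g_j}$.
  Otherwise, \eqref{eqn:omega} gives $a_{j+1}\le a_j/2$.
  So in all cases $a_{j+1}\le a_j/2+23\inner{f_j,\cL g_j}$. Summing over $j$,
  \begin{align}\label{eqn:M}
    M\le46\sum_j\inner{f_j,\cL g_j}.
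  \end{align}

  Let $\eta_j$ be the cutoff of Lemma~\ref{lem:cutoff} for the family $(g_k)_{k\ge j}$, with the same $K$ for all $j$.
  Let $Y_j:=\sum_{k\ge j}d_kx_k$.
  As $d_k\ge d_j$ for $k\ge j$, we have $\norm{1-\eta_j}^2\le Y_j/(K^2d_j)$ and $\norm{D\eta_j}^2\le Y_j/K^2$.
  Lemma~\ref{lem:parts} with $\ell=2^j$ yields
  \begin{align}\label{eqn:slice}
    \inner{f_j,\cL g_j}\le\Ex\big[\eta_j\abs{Dg_j}N_j\big]+\frac{2^j}K\sqrt{x_jY_j}.
  \end{align}

  We sum the first terms pointwise.
  Since $\eta_j=0$ unless $\sum_{k\ge j}\abs{Dg_k}^2<K^2$, we have $\sum_j\eta_j^2\abs{Dg_j}^2\le K^2$.
  Since $\sum_j\abs{\chi_j(s)-\chi_j(t)}\le\abs{s-t}$, we have $\sum_jN_j^2\le\abs{\nabla_hf}^2$.
  Therefore
  \begin{align*}
    \sum_j\eta_j\abs{Dg_j}N_j\le K\abs{\nabla_hf}.
  \end{align*}
  For the second terms, (a) shows that $(x_jd_kx_k)^2\le2\,\omega(x_j)^3\omega(x_k)$ when $k\ge j$.
  By H\"older's inequality,
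  \begin{align*}
    \sum_j2^j\sqrt{x_jY_j}\le\sum_j\sum_{k\ge j}2^j\sqrt{x_jd_kx_k}
    \le2^{1/4}\sum_{n\ge0}2^{-n/4}\sum_ja_j^{3/4}a_{j+n}^{1/4}\le8M .
  \end{align*}
  Now \eqref{eqn:M} and \eqref{eqn:slice} give $M\le46K\Ex_\pi\abs{\nabla_hf}+368M/K$.
  Take $K=736$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:L1}]
  Subtract a median of $f$ from both $f$ and $h$.
  Then $y_t=\pi(f>t)$ for $t>0$, and $y_t=\pi(-f>-t)$ for all but finitely many $t<0$.
  We apply Lemma~\ref{lem:profile} to $(f,h)$ and to $(-f,-h)$, with two choices of $d$.
  Below, $\phi$ is a function with $\pi(\phi\ne0)\le v\le1/2$.

  For the first inequality, let $d$ be the constant $r\lambda(P)$.
  Condition (a) is clear, and (b) holds because $\norm{\Pi_d\phi}^2=\Var_\pi\phi\ge(1-v)\norm\phi^2$.

  For the second, let $d(v):=\frac14r\alpha(P)\log(1/v)$.
  The function $v\log^{3/2}(1/v)$ increases up to $v=e^{-3/2}$, where it is below $0.42$,
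  and then decreases to a value above $0.28$ at $v=1/2$. This gives (a).
  By \eqref{eqn:hyper} and H\"older's inequality,
  \begin{align*}
    \norm{e^{-t\cL}\phi}^2\le v^{2/p-1}\norm\phi^2=v^{\tanh(2r\alpha(P)t)}\norm\phi^2 .
  \end{align*}
  Take $t=1/(2r\alpha(P))$. As $\tanh1>3/4$,
  \begin{align*}
    \norm{\phi-\Pi_{d(v)}\phi}^2\le e^{2td(v)}\norm{e^{-t\cL}\phi}^2\le v^{-1/4}v^{3/4}\norm\phi^2\le\tfrac34\norm\phi^2,
  \end{align*}
  which gives (b).
\end{proof}

\section{Small sets}\label{sec:small}

In this section we prove \eqref{eqn:gaussian-form}.
It does not follow from Theorem~\ref{thm:L1}, as $r\alpha(P)$ has no uniform lower bound.

Fix $\pi$ and $A$ with $0<\pi(A)\le1/2$, and regard $f:=\one_A$ as a function on all $r$-subsets of $E$.
For an $(r-1)$-set $R$, let $h(R):=1$ if $R$ is contained in a member of $A$, and $h(R):=0$ otherwise.
For $J\subseteq E$ and an $r$-set $S$, let
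\begin{align*}
  k_J(S):=\sum_{u\in S\setminus J}(h(S-u)-f(S)).
\end{align*}
Every summand is $0$ or $1$, and all of them vanish when $S\in A$.
On $\cB$ we have $k_\emptyset=s_A$.
These functions stay fixed while the distribution varies.

A \emph{state} is a pair $(J,\mu)$, where $\mu$ is an $r$-homogeneous strongly log-concave distribution over subsets of $E$,
and every set in its support contains $J$.
The states form a compact space by Proposition~\ref{prop:SLC}. Let
\begin{align*}
  \sigma(J,\mu):=\Ex_\mu\sqrt{k_J}.
\end{align*}

\begin{lemma}\label{lem:apriori}
  For any state $(J,\mu)$ with $x:=\mu(A)>0$,
  \begin{align*}
    \sigma(J,\mu)\ge x(1-x)\qquad\text{and}\qquad\sigma(J,\mu)\ge\frac{x}{\sqrt r}\log\frac1x .
  \end{align*}
\end{lemma}
\begin{proof}
  We may assume that $x<1$.
  Let $h_J(R):=f(R\cup J)$ if $\abs{J\setminus R}=1$, and $h_J(R):=h(R)$ otherwise.
  For $S$ in the support of $\mu$, the difference $h_J(S-u)-f(S)$ vanishes when $u\in J$. Hence
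  \begin{align*}
    k_J(S)=\sum_{u\in S}(h_J(S-u)-f(S))=\abs{\nabla_{h_J}f}^2(S),
  \end{align*}
  and the first bound is Theorem~\ref{thm:tail} for $\mu$.

  For the second, let $m:=f^{(r-1)}$, computed under $\mu$.
  Since $h_J=1$ wherever $m>0$, we have $-m\log m\le h_J-m$.
  Proposition~\ref{prop:entropy} with $k=r-1$ gives
  \begin{align*}
    x\log\frac1x=\Ent_\mu f\le r\big(\Ent_\mu f-\Ent_{\mu_{r-1}}m\big)=r\Ex_{\mu_{r-1}}(-m\log m)\le\Ex_\mu k_J .
  \end{align*}
  Finally, $k_J\le\sqrt{rk_J}$.
\end{proof}

Let $\psi(y):=y\sqrt{\log(e/y)}$, with $\psi(0):=0$.
We need an elementary comparison between $\psi$ and the relative entropy.
For $x\in(0,1)$, write $\Lambda:=\log(e/x)$, and define
\begin{align}\label{eqn:T-H}
  T(y):=y\sqrt\Lambda-\frac{y-x}{2\sqrt\Lambda}
  \qquad\text{and}\qquad
  H(y):=y\log\frac yx-y+x .
\end{align}
Here $T$ is the tangent line of $\psi$ at $x$. It is positive on $[0,1]$.

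\begin{lemma}\label{lem:calculus}
  For all $y\in[0,1]$,
  \begin{align*}
    T(y)-\frac{\psi(y)^2}{T(y)}\le\frac{\Lambda+1}{\Lambda^{3/2}}\,H(y).
  \end{align*}
\end{lemma}
\begin{proof}
  First let $y\le x$. The left side is at most $2(T(y)-\psi(y))$.
  Both $T-\psi$ and $H$ vanish at $x$ together with their first derivatives.
  For $0<t\le x$ and $\Lambda_t:=\log(e/t)\ge\Lambda$,
  \begin{align*}
    -2\psi''(t)=\frac1t\Big(\frac1{\Lambda_t^{1/2}}+\frac1{2\Lambda_t^{3/2}}\Big)\le\frac{\Lambda+1}{\Lambda^{3/2}}\,H''(t).
  \end{align*}
  Integrating twice settles this case.

  Now let $y>x$. Put $a:=y\sqrt\Lambda$, $\delta:=(y-x)/(2\sqrt\Lambda)$ and $\ell:=\log(y/x)\in(0,\Lambda)$.
  Then $T(y)=a-\delta$ and $\psi(y)^2=a^2(1-\ell/\Lambda)$.
  Since $a^2/(a-\delta)\ge a+\delta$, the left side is at most
  \begin{align*}
    (a+\delta)\frac\ell\Lambda-2\delta=\frac{H(y)}{\Lambda^{1/2}}+\frac{(y-x)\ell}{2\Lambda^{3/2}} .
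  \end{align*}
  It remains to note that $(y-x)\ell\le2H(y)$, which is the standard inequality $\ell\ge2(y-x)/(y+x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Inequality \eqref{eqn:variance-form} is trivial if $\abs{\cB}=1$, and otherwise follows from Theorem~\ref{thm:tail}.
  For \eqref{eqn:gaussian-form}, let
  \begin{align*}
    \kappa:=\inf\Big\{\frac{\sigma(J,\mu)}{\psi(\mu(A))}\ :\ (J,\mu)\text{ is a state with }0<\mu(A)\le\tfrac12\Big\}.
  \end{align*}
  As $(\emptyset,\pi)$ is such a state, it suffices to show that $\kappa\ge1/4$.
  By the second bound of Lemma~\ref{lem:apriori}, the ratio tends to infinity as $\mu(A)\to0$.
  So the infimum is attained at some state $(J,\mu)$.
  Let $x:=\mu(A)$ and $\Lambda:=\log(e/x)$.
  The first bound of Lemma~\ref{lem:apriori} gives $\kappa\ge(1-x)/\sqrt\Lambda>0$.
  This is at least $1/4$ if $\Lambda\le4$, because $x\le1/2$.
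  It is also at least $1/4$ if $4\le\Lambda\le12$, because then $x\le e^{-3}$.
  We now assume that $\Lambda>12$ and derive a contradiction. Let $T$ and $H$ be as in \eqref{eqn:T-H}.

  Let $u\notin J$ be an element with $p_u:=\mu(u\in S)>0$, and let $\mu^u$ be $\mu$ conditioned on $u\in S$.
  For $t\in[0,1)$, and for negative $t$ close to $0$, the distribution $(1-t)\mu+t\mu^u$ arises from $\mu$ by rescaling the weights of the sets containing $u$.
  By Proposition~\ref{prop:SLC} it is strongly log-concave, and so is its limit $\mu^u$. Write
  \begin{align*}
    x_u:=\mu^u(A),\qquad\sigma_u:=\sigma(J,\mu^u),\qquad\sigma_u':=\sigma(J+u,\mu^u).
  \end{align*}
  Along this line of distributions, the function $\nu\mapsto\sigma(J,\nu)-\kappa\psi(\nu(A))$ has a local minimum at $t=0$, with value $0$.
  Its derivative there vanishes, which says that
  \begin{align}\label{eqn:first-order}
    \sigma_u=\kappa T(x_u).
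  \end{align}

  Next, let
  \begin{align*}
    \beta_u:=\Ex_{\mu^u}\frac{k_J-k_{J+u}}{\sqrt{k_J}},
  \end{align*}
  where $0/0:=0$. Since $\sum_{u\in S\setminus J}(k_J-k_{J+u})(S)=k_J(S)$,
  \begin{align}\label{eqn:sum-beta}
    \sum_{u\notin J}p_u\beta_u=\sigma(J,\mu)=\kappa x\sqrt\Lambda .
  \end{align}
  Moreover, $\sigma_u-\beta_u=\Ex_{\mu^u}(k_{J+u}/\sqrt{k_J})$, so the Cauchy--Schwarz inequality gives
  \begin{align}\label{eqn:CS}
    (\sigma_u')^2\le\sigma_u(\sigma_u-\beta_u).
  \end{align}
  We claim that
  \begin{align}\label{eqn:claim}
    \beta_u\le\kappa\,\frac{\Lambda+1}{\Lambda^{3/2}}\,H(x_u).
  \end{align}

  Suppose first that $x_u\le1/2$. The definition of $\kappa$ gives $\sigma_u'\ge\kappa\psi(x_u)$.
  By \eqref{eqn:first-order} and \eqref{eqn:CS},
  $\beta_u\le\kappa\big(T(x_u)-\psi(x_u)^2/T(x_u)\big)$, and Lemma~\ref{lem:calculus} gives \eqref{eqn:claim}.

  Suppose instead that $x_u>1/2$. Here we use that the boundary lies outside $A$.
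  The integrand in $\beta_u$ is at most $1$ and vanishes on $A$, so $\beta_u\le1-x_u$.
  Lemma~\ref{lem:apriori} then gives $\sigma_u'\ge x_u(1-x_u)\ge\beta_u/2$.
  By \eqref{eqn:CS}, the ratio $\tau:=\beta_u/\sigma_u$ satisfies $\tau^2/4\le1-\tau$, so $\tau\le5/6$.
  As $x_u>x$, \eqref{eqn:first-order} yields
  \begin{align*}
    \beta_u\le\tfrac56\,\kappa\,x_u\sqrt\Lambda .
  \end{align*}
  On the other hand, $H(x_u)\ge x_u(\Lambda-2-\log2)\ge x_u(\Lambda-2.7)$.
  For $\Lambda>12$ we have $(1+1/\Lambda)(\Lambda-2.7)\ge\Lambda-2\ge\frac56\Lambda$.
  So \eqref{eqn:claim} holds in this case too.

  Finally, define $x_u$ in the same way for $u\in J$. Then $\sum_up_u=r$ and $\sum_up_ux_u=rx$.
  Proposition~\ref{prop:entropy} with $k=1$ gives
  \begin{align*}
    \sum_up_uH(x_u)=r\Ent_{\mu_1}f^{(1)}\le\Ent_\mu f=x(\Lambda-1).
  \end{align*}
  As $H\ge0$, we may combine this with \eqref{eqn:sum-beta} and \eqref{eqn:claim} to get
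  \begin{align*}
    \kappa x\sqrt\Lambda\le\kappa x\,\frac{\Lambda^2-1}{\Lambda^{3/2}}<\kappa x\sqrt\Lambda,
  \end{align*}
  which is the required contradiction.
\end{proof}

\appendix

\section{Sharpness and the choice of boundary}\label{sec:examples}

We first check the two bounds of Theorem~\ref{thm:main}.
If $r=1$ and $\pi(A)=x\in(0,1)$, then $\Ex_\pi\sqrt{s_A}=1-x$.
Letting $x\to1$ shows that the constant in \eqref{eqn:variance-form}, and hence in Theorem~\ref{thm:tail}, cannot be increased.
Next, take the uniform distribution over the bases of the partition matroid with $r$ blocks of size two, which is the hypercube.
Let $A$ be a Hamming ball whose measure tends to $x\in(0,1/2)$ as $r\to\infty$.
On the next sphere $s_A=(\frac12+o(1))r$.
By the local central limit theorem, $\Ex_\pi\sqrt{s_A}\to\sqrt2\,\Phi'(\Phi^{-1}(x))$, where $\Phi$ is the standard normal distribution function.
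This limit is of order $x\sqrt{\log(e/x)}$ throughout the range, and is $(2+o(1))x\sqrt{\log(1/x)}$ as $x\to0$.

The logarithm in \eqref{eqn:gaussian-form} is not available for the inner boundary.
If $r=1$, $\abs{\cB}=2$ and $\pi(A)=x$ is small, then $\Ex_\pi\sqrt{s_{\cB\setminus A}}=x$.
In this example $\alpha(P)$ is of order $1/\log(1/x)$ \citep{DS96}.
Taking $f=\one_A$ and $h=0$ therefore shows that the dependence on $\alpha(P)$ in Theorem~\ref{thm:L1} is also sharp.

For product measures, \citet{BG99} obtained the logarithm with a gradient weighted by transition probabilities.
In our notation, their result implies that $\Ex_\pi\sqrt{rv_f}$ is at least a constant times $\psi(\pi(A))$ for $f=\one_A$ and $\pi(A)\le1/2$.
This does not extend to strongly log-concave distributions.
Let $E=Y\cup\{a,b\}$ with $\abs Y=2r-1$, and take the uniform matroid of rank $r$ on $Y+a$, with $b$ added parallel to $a$.
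Give weight $1$ to each element of $Y$, weight $\eps\sqrt r$ to $a$, and weight $(1-\eps)\sqrt r$ to $b$.
Let $\pi(S)$ be proportional to the product of the weights in the basis $S$. This distribution is strongly log-concave by Proposition~\ref{prop:SLC}.

Let $A=\{S:a\in S\}$ and $f=\one_A$.
Since $\binom{2r-1}{r}=\binom{2r-1}{r-1}$, we have $\pi(S\subseteq Y)=1/(1+\sqrt r)$ and $\pi(A)=\eps\sqrt r/(1+\sqrt r)$.
An $(r-1)$-subset of $Y$ is completed by $a$ with probability at most $1/\sqrt r$.
Hence $rv_f(S)$ is at most $1$ if $a\in S$, at most $1/\sqrt r$ if $b\in S$, and at most $\sqrt r$ if $S\subseteq Y$. It follows that
\begin{align*}
  \Ex_\pi\sqrt{rv_f}\le\eps+2r^{-1/4},
\end{align*}
which is $(1+o(1))\pi(A)$ as $r\to\infty$, for every fixed $\eps\in(0,1)$.

\begin{thebibliography}{99}

\bibitem[Anari et~al.(2019)]{ALOV19}
N.~Anari, K.~Liu, S.~Oveis~Gharan, and C.~Vinzant.
Log-concave polynomials II: high-dimensional walks and an FPRAS for counting bases of a matroid.
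In \emph{STOC}, 2019.

\bibitem[Bakry et~al.(1995)]{BCLS95}
D.~Bakry, T.~Coulhon, M.~Ledoux, and L.~Saloff-Coste.
Sobolev inequalities in disguise.
\emph{Indiana Univ. Math. J.}, 44, 1995.

\bibitem[Bobkov(1997)]{Bob97}
S.~G. Bobkov.
An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space.
\emph{Ann. Probab.}, 25, 1997.

\bibitem[Bobkov and G\"otze(1999)]{BG99}
S.~G. Bobkov and F.~G\"otze.
Discrete isoperimetric and Poincar\'e-type inequalities.
\emph{Probab. Theory Related Fields}, 114, 1999.

\bibitem[Boudou et~al.(2006)]{BCDP06}
A.-S. Boudou, P.~Caputo, P.~Dai~Pra, and G.~Posta.
Spectral gap estimates for interacting particle systems via a Bochner-type identity.
\emph{J. Funct. Anal.}, 232, 2006.

\bibitem[Br\"and\'en and Huh(2020)]{BH20}
P.~Br\"and\'en and J.~Huh.
Lorentzian polynomials.
\emph{Ann. of Math.}, 192, 2020.

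\bibitem[Buser(1982)]{Bus82}
P.~Buser.
A note on the isoperimetric constant.
\emph{Ann. Sci. \'Ecole Norm. Sup.}, 15, 1982.

\bibitem[Chen and Eldan(2022)]{CE22}
Y.~Chen and R.~Eldan.
Localization schemes: a framework for proving mixing bounds for Markov chains.
In \emph{FOCS}, 2022.

\bibitem[Chen et~al.(2026)]{CCZ26}
Zejia Chen, Zongchen Chen, and X.~Zhang.
Discrete isoperimetric inequalities via curvature.
arXiv:2609.24687, 2026.

\bibitem[Christofides et~al.(2013)]{CEK13}
D.~Christofides, D.~Ellis, and P.~Keevash.
An approximate isoperimetric inequality for $r$-sets.
\emph{Electron. J. Combin.}, 20, 2013. arXiv:1203.3699.

\bibitem[Cryan et~al.(2021)]{CGM21}
M.~Cryan, H.~Guo, and G.~Mousa.
Modified log-Sobolev inequalities for strongly log-concave distributions.
\emph{Ann. Probab.}, 49, 2021. arXiv:1903.06081.

\bibitem[Diaconis and Saloff-Coste(1996)]{DS96}
P.~Diaconis and L.~Saloff-Coste.
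Logarithmic Sobolev inequalities for finite Markov chains.
\emph{Ann. Appl. Probab.}, 6, 1996.

\bibitem[Eldan et~al.(2022)]{EKLM22}
R.~Eldan, G.~Kindler, N.~Lifshitz, and D.~Minzer.
Isoperimetric inequalities made simpler.
arXiv:2204.06686, 2022.

\bibitem[Ercan(2026)]{Erc26}
E.~Ercan.
Lorentzian entropy, subgaussian matrix concentration, and sharp functional inequalities for all matroids.
arXiv:2611.00626, 2026.

\bibitem[Harper(1966)]{Har66}
L.~H. Harper.
Optimal numberings and isoperimetric problems on graphs.
\emph{J. Combin. Theory}, 1, 1966.

\bibitem[Kaufman and Oppenheim(2020)]{KO20}
T.~Kaufman and I.~Oppenheim.
High order random walks: beyond spectral gap.
\emph{Combinatorica}, 40, 2020.

\bibitem[Klartag et~al.(2016)]{KKRT16}
B.~Klartag, G.~Kozma, P.~Ralli, and P.~Tetali.
Discrete curvature and abelian groups.
\emph{Canad. J. Math.}, 68, 2016.

\bibitem[Ledoux(1994)]{Led94}
M.~Ledoux.
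A simple analytic proof of an inequality by P.~Buser.
\emph{Proc. Amer. Math. Soc.}, 121, 1994.

\bibitem[Margulis(1974)]{Mar74}
G.~A. Margulis.
Probabilistic characteristics of graphs with large connectivity.
\emph{Problemy Peredachi Informatsii}, 10, 1974.

\bibitem[Talagrand(1993)]{Tal93}
M.~Talagrand.
Isoperimetry, logarithmic Sobolev inequalities on the discrete cube, and Margulis' graph connectivity theorem.
\emph{Geom. Funct. Anal.}, 3, 1993.

\end{thebibliography}

\end{document}
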